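\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{model}{Model}

\begin{document}

\title{A short proof of the stability ranking of heterogeneous Cournot duopolies with quadratic costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Jiang studied three Cournot duopolies with price $1/(x_1+x_2)$ and costs $c_ix_i^2$. In them, a gradient adjustment firm faces a rational rival (Model GR), a rival using local monopolistic approximation (Model GL), or a naive best responder (Model GB). With computer algebra, they determined when the positive equilibrium is linearly stable, showed that period doubling is its only possible bifurcation, and found that the stability regions grow strictly in the order GR, GL, GB. We prove these results by hand, for all positive cost coefficients and adjustment speeds. After a rescaling of the speed, the three stability thresholds are $2/(1+g)$, $2/(1-wg)$ and $2/(1-g)$, where $0\le g<1/3$ and $0<w<1$ depend only on the cost ratio. The ranking is then immediate, and a single factorization recovers the three polynomial conditions of Li and Jiang.

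\medskip
\noindent Key Words: rationality level; heterogeneous duopoly; isoelastic demand; quadratic cost; partial adjustment
\end{abstract}

\section{Introduction}

When only two firms serve a market, each must form some view of the other before choosing its output, and these views help to decide whether the market settles down. The question goes back to Cournot \cite{Cournot}. For linear demand, Theocharis \cite{Theocharis} and Fisher \cite{Fisher} examined how the answer depends on the number of firms and on their costs. Puu \cite{Puu} later showed that, under isoelastic demand, two firms are enough to generate chaos.

Much subsequent work varies what the firms know. Bischi et al.\ \cite{BNS} studied the local monopolistic approximation (LMA), in which a firm uses only the tangent to the demand curve. For isoelastic demand and linear costs, Tramontana \cite{Tramontana} paired a gradient adjustment firm with a naive best responder. Cavalli et al.\ \cite{CNT} replaced the latter by an LMA firm and compared the two stability regions. For quadratic costs, Li \cite{Li} obtained polynomial stability conditions for several such pairs by symbolic computation, and Li and Su \cite{LiSu} treated the naive rival by substituting the equilibrium into the Jury criterion.

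Li and Jiang \cite{LJ} compared three rivals of a gradient adjustment firm under isoelastic demand and quadratic costs. Their main finding is that a rational rival gives the smallest stability region, an LMA rival a larger one, and a naive rival the largest. Their proof uses a triangular decomposition, resultants of high degree, and partial cylindrical algebraic decompositions with five tables of sample points. We are not aware of an earlier proof of this ranking that avoids computer algebra.

This paper gives one, and also reproves the stability conditions and bifurcation statements of \cite{LJ} (Theorems 1--2 and Propositions 1--4 there). It rests on two observations. First, to first order the LMA firm moves a fixed fraction of the way to its best response, so Models GL and GB can be handled together. Second, the product of the slopes of the two reaction curves lies in $(-1/3,0]$. Its sign gives the ranking, and its size excludes Neimark--Sacker bifurcations. The only outside facts needed are the implicit function theorem, the principle of linearized stability, and the Jury criterion for a quadratic.

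The general tools are not new. Direct use of the closed-form equilibrium is the method of \cite{LiSu}, and it is mentioned as an alternative in \cite{LJ}. Partial adjustment toward the best response is a standard scheme \cite{BCKS}, which appears as a separate model in \cite{Li}. Andaluz et al.\ \cite{ACJ} stressed, for general demand and costs, that Cournot's classical stability condition matters under many adjustment rules. The opposite signs of the two reaction slopes are familiar from the theory of contests \cite{Dixit}. Our contribution is the reduction that combines these tools into one short argument for all three models.

Section 2 recalls the models. Section 3 finds the stability thresholds and identifies them with the conditions of \cite{LJ}. Section 4 orders the stability regions and explains the order. Section 5 gives two numerical examples, and Section 6 concludes.

\section{Models}

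The models are those of \cite{LJ}. Firm $i$ produces $x_i>0$ at cost $c_ix_i^2$, where $c_i>0$, and the price is $1/S$ with $S=x_1+x_2$. The marginal profits are
\[
f_1(x_1,x_2)=\frac{x_2}{S^2}-2c_1x_1,\qquad
f_2(x_1,x_2)=\frac{x_1}{S^2}-2c_2x_2 .
\]
For fixed $x_1>0$, the function $f_2$ decreases from $1/x_1$ to $-\infty$ as $x_2$ runs over $(0,\infty)$, and $\partial_2f_2<0$. Its unique zero is the best response $R_2(x_1)$ of firm 2, which is smooth by the implicit function theorem.

We write $x_i$ for the output in one period and $x_i^+$ for the output in the next. In every model, firm 1 follows the gradient rule
\begin{equation}\label{eq:gradient}
x_1^+=x_1+\delta\,x_1f_1(x_1,x_2),\qquad \delta>0 .
\end{equation}
A rational rival foresees $x_1^+$, whereas a naive (boundedly rational) rival expects $x_1$ to be repeated.

\begin{model}[GR]
Firm 1 follows \eqref{eq:gradient}, and $x_2^+=R_2(x_1^+)$.
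\end{model}

\begin{model}[GB]
Firm 1 follows \eqref{eq:gradient}, and $x_2^+=R_2(x_1)$.
\end{model}

An LMA rival believes that an output $y$ will sell at the price $1/S-(y-x_2)/S^2$, and it maximizes the resulting profit.

\begin{model}[GL]
Firm 1 follows \eqref{eq:gradient}, and
\begin{equation}\label{eq:lma}
x_2^+=\frac{x_1+2x_2}{2+2c_2S^2}
=x_2+\frac{S^2}{2+2c_2S^2}\,f_2(x_1,x_2).
\end{equation}
\end{model}

\section{Local Stability and Bifurcations}

As in \cite{LJ}, an equilibrium is called \emph{locally stable} if the eigenvalues of its Jacobian matrix lie in the open unit disk. It is then asymptotically stable, while an eigenvalue outside the closed disk makes it unstable. A local bifurcation requires an eigenvalue on the unit circle: $1$ for a fold, $-1$ for a period doubling, and a nonreal pair for a Neimark--Sacker bifurcation \cite{Kuznetsov}.

We use the Jury criterion in the following form (see, e.g., \cite{Elaydi}). Both roots of a real monic quadratic $P$ lie in the open unit disk if and only if
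\[
P(1)>0,\qquad P(-1)>0,\qquad P(0)<1 .
\]

\subsection{Equilibrium and linearization}

In all three models, a positive point is fixed exactly when $f_1=f_2=0$, that is, when
\begin{equation}\label{eq:foc}
2c_1S^2=\frac{x_2}{x_1},\qquad 2c_2S^2=\frac{x_1}{x_2}.
\end{equation}
Put $u=\sqrt{c_2/c_1}$. Dividing and multiplying these two equations shows that there is exactly one positive equilibrium $E$, given by
\[
x_1=\frac{uS}{u+1},\qquad x_2=\frac{S}{u+1},\qquad S=\frac1{\sqrt{2c_1u}} .
\]
We have $\partial_if_i=-2x_j/S^3-2c_i$ and $\partial_jf_i=(x_i-x_j)/S^3$ for $j\ne i$. By \eqref{eq:foc}, at $E$ these become
\[
\begin{bmatrix}\partial_1f_1&\partial_2f_1\\ \partial_1f_2&\partial_2f_2\end{bmatrix}
=\frac{1}{(u+1)S^2}
\begin{bmatrix}-(3u+1)/u&u-1\\ 1-u&-u(u+3)\end{bmatrix}.
\]
Let $r_1=-\partial_2f_1/\partial_1f_1$ and $r_2=-\partial_1f_2/\partial_2f_2=R_2'(x_1)$ be the slopes of the reaction curves at $E$, and let $g=-r_1r_2$. Then
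\begin{equation}\label{eq:g}
g=\frac{(u-1)^2}{(3u+1)(u+3)}=\frac{(u-1)^2}{3(u-1)^2+16u},
\qquad\text{so}\qquad 0\le g<\frac13 .
\end{equation}
Moreover, $g=0$ only when $c_1=c_2$.

Denote by $\xi_i$ the deviation of $x_i$ from its equilibrium value. Since $f_1(E)=0$, the linearization of \eqref{eq:gradient} is
\begin{equation}\label{eq:lin1}
\xi_1^+=(1-k)\xi_1+kr_1\xi_2,\qquad
k=-\delta x_1\partial_1f_1=\frac{(3u+1)\sqrt{2c_1u}}{(u+1)^2}\,\delta .
\end{equation}
Thus $k$ is the same positive multiple of $\delta$ in all three models.

\subsection{Model GR}

Here $\xi_2^+=r_2\xi_1^+$, so the second row of the Jacobian matrix is $r_2$ times the first. The eigenvalues are therefore $0$ and the trace, which is
\begin{equation}\label{eq:gr}
1-k+kr_1r_2=1-k(1+g).
\end{equation}
This number lies in $(-1,1)$, equals $-1$, or is less than $-1$ according as $k(1+g)$ is less than, equal to, or greater than $2$.

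\subsection{Models GL and GB}

In both models, the linearized rule of firm 2 has the form
\begin{equation}\label{eq:lin2}
\xi_2^+=(1-\ell)\xi_2+\ell r_2\xi_1,\qquad 0<\ell\le1 .
\end{equation}
For Model GB this holds with $\ell=1$. For Model GL, differentiate the last expression in \eqref{eq:lma}, using $f_2(E)=0$ and $2c_2S^2=u$. This gives \eqref{eq:lin2} with
\[
\ell=-\frac{S^2\,\partial_2f_2}{2+u}=\frac{u^2+3u}{u^2+3u+2}\in(0,1).
\]
The characteristic polynomial of the system \eqref{eq:lin1}, \eqref{eq:lin2} is
\[
P(\lambda)=(\lambda-1+k)(\lambda-1+\ell)+k\ell g .
\]
Set $m=1-g\ell/(2-\ell)$. By \eqref{eq:g} we have $m\ge1-g>2/3$, and substitution gives
\[
P(1)=k\ell(1+g)>0,\qquad P(-1)=(2-\ell)(2-km).
\]
If $km\le2$, then $k<3$, hence $kg<1$, and so
\[
P(0)=(1-\ell)(1-k)+\ell\,kg<(1-\ell)+\ell=1 .
\]
There are now three cases.
\begin{enumerate}
\item If $km<2$, the three Jury conditions hold.
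\item If $km=2$, the roots are $-1$ and $-P(0)$. The second lies in $(-1,1)$, because $P(0)<1$ and $2(1+P(0))=P(1)>0$.
\item If $km>2$, then $P(-1)<0<P(1)$. One root is less than $-1$ and the other lies in $(-1,1)$.
\end{enumerate}

To state the outcome for all three models, let $w$ be the value of $\ell/(2-\ell)$ in Model GL, and put
\begin{equation}\label{eq:m}
m_{GR}=1+g,\qquad m_{GL}=1-wg,\qquad m_{GB}=1-g,\qquad
w=\frac{u^2+3u}{u^2+3u+4}.
\end{equation}
For $X\in\{GR,GL,GB\}$, the equation $km_X=2$ holds exactly when $\delta$ equals
\begin{equation}\label{eq:threshold}
\delta_X=\frac{2(u+1)^2}{(3u+1)\sqrt{2c_1u}}\cdot\frac1{m_X}.
\end{equation}
We have proved the following theorem.

\begin{theorem}\label{thm:threshold}
Let $c_1,c_2,\delta>0$ and $X\in\{GR,GL,GB\}$. Model $X$ has a unique positive equilibrium, which is locally stable if and only if $\delta<\delta_X$. One eigenvalue equals $-1$ when $\delta=\delta_X$ and is less than $-1$ when $\delta>\delta_X$. In both cases the other eigenvalue lies in $(-1,1)$. Hence the only bifurcation that the equilibrium can undergo is a period doubling at $\delta=\delta_X$.
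\end{theorem}

\subsection{Polynomial form of the conditions}

The ranking in Section 4 needs only Theorem \ref{thm:threshold}. The purpose of this subsection is to recover the conditions in the form given in \cite{LJ}. With $s=c_2/c_1=u^2$ and $z=c_1\delta^2$, the polynomials of that paper (where $R_{GL}$ is written $R_{GL}^1$) are
\begin{align*}
R_{GR}/c_1^2={}&64sz^2-96sz-(s^2-18s+81),\\[2pt]
R_{GL}/c_1^6={}&4sz^2(s^4-42s^3+449s^2-168s+16)\\
&+8sz(s^4+12s^3-267s^2-50s+48)\\
&-(s^6-4s^5+38s^4-100s^3+353s^2-544s+256),\\[2pt]
R_{GB}/c_1^6={}&4sz^2(s^4-68s^3+1158s^2-68s+1)\\
&+8sz(s^4+12s^3-762s^2-308s+33)\\
&-(s^6-22s^5+159s^4-436s^3+559s^2-342s+81).
\end{align*}

From \eqref{eq:g} and \eqref{eq:m},
\begin{gather*}
m_{GR}=\frac{4(u+1)^2}{(3u+1)(u+3)},\qquad
m_{GL}=\frac{2(u+1)(u^2+5u+2)}{(3u+1)(u^2+3u+4)},\\
m_{GB}=\frac{2(u^2+6u+1)}{(3u+1)(u+3)} .
\end{gather*}
So \eqref{eq:threshold} becomes
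\begin{equation}\label{eq:explicit}
\delta_X=\frac{N(u)}{D(u)\sqrt{2c_1u}},
\end{equation}
with $N$ and $D$ as in the first two rows of Table \ref{tab:poly}.

Write $\bar N=N(-u)$ and $\bar D=D(-u)$. Split $D\bar N=A+uB$, where $A$ and $B$ are polynomials in $s$; then $\bar DN=A-uB$. Multiplying out gives
\begin{equation}\label{eq:factor}
\bigl(2uzD^2-N^2\bigr)\bigl(2uz\bar D^2+\bar N^2\bigr)
=4sz^2(D\bar D)^2+8sz\,AB-(N\bar N)^2 .
\end{equation}
With the last four rows of Table \ref{tab:poly}, the three terms on the right are the three terms of $R_{GR}/c_1^2$, $R_{GL}/c_1^6$ or $R_{GB}/c_1^6$ displayed above.

\begin{table}[htbp]
\centering
\caption{The polynomials in \eqref{eq:explicit} and \eqref{eq:factor}}
\label{tab:poly}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
 & GR & GL & GB\\ \hline
$N$ & $u+3$ & $(u+1)(u^2+3u+4)$ & $(u+1)^2(u+3)$\\ \hline
$D$ & $2$ & $u^2+5u+2$ & $u^2+6u+1$\\ \hline\hline
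$D\bar D$ & $4$ & $4-21s+s^2$ & $1-34s+s^2$\\ \hline
$A$ & $6$ & $8-23s-s^2$ & $3-34s-s^2$\\ \hline
$B$ & $-2$ & $6+11s-s^2$ & $11+22s-s^2$\\ \hline
$N\bar N$ & $9-s$ & $16-17s+2s^2-s^3$ & $9-19s+11s^2-s^3$\\ \hline
\end{tabular}
\end{table}

The second factor on the left of \eqref{eq:factor} is positive. Indeed, $\bar N$ can vanish only at $u=1$ or $u=3$, and none of the three polynomials $\bar D$ vanishes at either point. By \eqref{eq:explicit}, the first factor equals $N^2(\delta^2/\delta_X^2-1)$. Hence $R_X$ has the same sign as $\delta-\delta_X$, and Theorem \ref{thm:threshold} takes the following form.

\begin{theorem}[{\cite[Theorems 1, 2 and Proposition 1]{LJ}}]\label{thm:poly}
Let $c_1,c_2,\delta>0$ and $X\in\{GR,GL,GB\}$. The unique positive equilibrium of Model $X$ is locally stable if $R_X<0$ and unstable if $R_X>0$. Its only possible bifurcation is a period doubling at $R_X=0$.
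\end{theorem}

\section{Comparison of Stability Regions}

The \emph{stability region} $\Omega_X$ is the set of $(c_1,c_2,\delta)\in(0,\infty)^3$ for which $E$ is locally stable in Model $X$. By Theorem \ref{thm:threshold}, it is the set where $\delta<\delta_X$. Since $0\le g<1/3$ and $0<w<1$,
\[
1+g\ \ge\ 1-wg\ \ge\ 1-g\ >\ 0 .
\]
The first two inequalities are strict exactly when $g>0$, that is, when $c_1\neq c_2$. By \eqref{eq:threshold}, the thresholds are ordered in the opposite direction. This proves the main result of \cite{LJ}, together with the cases of equality.

\begin{theorem}[{cf.\ \cite[Propositions 2--4]{LJ}}]\label{thm:ranking}
Let $c_1,c_2>0$. If $c_1\ne c_2$, then $\delta_{GR}<\delta_{GL}<\delta_{GB}$. If $c_1=c_2$, all three thresholds equal $\sqrt{2/c_1}$. Consequently,
\[
\Omega_{GR}\subsetneq\Omega_{GL}\subsetneq\Omega_{GB}.
\]
\end{theorem}

Li and Jiang asked why this order arises, and conjectured that the gradient rule is responsible. The proof shows the mechanism. At the threshold, the deviation $\xi_1$ changes sign every period. The alternating response of firm 2 is then $\xi_2=\sigma r_2\xi_1$, where $\sigma=1$ for the rational rival and, by \eqref{eq:lin2}, $\sigma=-w$ for the LMA rival and $\sigma=-1$ for the naive rival. Putting this into \eqref{eq:lin1} gives $k(1+\sigma g)=2$.

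The two revenues $x_1/S$ and $x_2/S$ sum to $1$, so $\partial_2f_1=-\partial_1f_2$, and this forces $g\ge0$. When $g>0$, a rival that responds at once makes firm 1 overshoot further. A rival that responds one period late damps the oscillation, and the LMA rival does the same with a smaller amplitude.

The gradient rule alone does not force the ranking. Keep the costs, but take the linear price $a-bS$ with $a,b>0$. At the positive equilibrium, $r_i=-b/(2b+2c_i)$, so $-1/4<g<0$. Formula \eqref{eq:gr} still gives the condition $k<2/(1+g)$ for a rational rival. For a naive rival, $P(1)=k(1+g)>0$ and $P(0)=kg<1$ always hold, and $P(-1)>0$ gives $k<2/(1-g)$. As $g<0$, the rational rival now has the larger stability region.

\section{Numerical Examples}

For $c_1=1/8$ and $c_2=2$, we have $u=4$ and $2c_1u=1$, so \eqref{eq:explicit} gives
\[
\delta_{GR}=\frac72,\qquad \delta_{GL}=\frac{80}{19}\approx4.211,\qquad
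\delta_{GB}=\frac{175}{41}\approx4.268 .
\]
Thus $\delta=4$ is stable in Model GL but not in Model GR, and $\delta=4.25$ is stable in Model GB but not in Model GL.

For the values $c_1=1/2$ and $c_2=1$ simulated in \cite{LJ}, the thresholds are $\delta_{GR}\approx1.856$, $\delta_{GL}\approx1.878$ and $\delta_{GB}\approx1.884$. The first period doublings reported there for Models GR and GL are at $1.855$ and $1.870$. These simulated values lie slightly below the exact ones, which are the positive roots of $R_{GR}$ and $R_{GL}$.

\section{Concluding Remarks}

For the price $1/S$ and costs $c_ix_i^2$, the stability conditions, the bifurcation statements and the ranking of \cite{LJ} all follow from the linearizations \eqref{eq:lin1}, \eqref{eq:gr}, \eqref{eq:lin2} and the bound $0\le g<1/3$. The long polynomials $R_X$ are the elementary conditions $\delta<\delta_X$ with the square roots cleared. As in \cite{LJ}, the theorems concern the linearization at the equilibrium. They identify the only possible bifurcation, and they make no claim about its normal form or about the global dynamics.

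\end{document}
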